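\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}

\title{A Short Convergence Proof for Adaptive Recursive Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the convergence theorem of Bauer, Erwig, Fern,
and Pinto for recursive programs that learn their own choices. The original
argument uses a Chernoff bound and an induction over contexts to show that every
learned cost is accurate. We use neither. We attach a product of mean one to
each non-optimal action and observe that the program's first mistake makes one
of these products large. The threshold, the confidence, and the number of
exceptional inputs are those of the original theorem.

We also make explicit the sense in which the original proof uses its assumption
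of call-invariant costs, and we show that the theorem is false under a weaker
reading.
\end{abstract}

\section{Introduction}

A recursive program often has several ways to handle a call, and the cheapest
one may not be known in advance. For example, a sorting routine can finish a
list by insertion, or it can split the list and sort the halves. The program can
try both methods and compare their average costs. However, the cost of splitting
depends on the choices made for the halves, so one bad decision can spoil the
measurements at every level above it.

Bauer, Erwig, Fern, and Pinto \cite{BEFP} address this problem in their work on
\emph{adaptation-based programming}. Their learning rule records $t$ costs for
each of $A$ actions in each of $N$ contexts. Their theorem says that if
$t>4\epsilon^{-2}\ln(NA/\delta)$, where $\epsilon$ is the gap between best and
second-best actions, then with probability at least $1-\delta$ the program acts
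optimally on all but $tNA$ inputs. The proof is a sketch. It counts the inputs
spent on learning, estimates every expected cost to within $\epsilon/2$ by a
Chernoff bound, and appeals to an induction over the contexts.

In this paper, we keep the count and replace the rest by one application of
Markov's inequality to an explicit product. Measurements can be spoiled only
\emph{after} a bad decision, so it suffices to rule out the first one. That
decision involves just two sums of costs, and only their order matters. The
contributions are as follows.

\begin{enumerate}[(1)]
\item A complete proof that needs no concentration theorem, no accuracy estimate
for any learned cost, and no induction over contexts.
\item A precise form of the sampling assumption behind the theorem, with an
example showing that it must refer to the costs that are actually recorded.
\item An example showing that the constant $4$ is best possible.
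\end{enumerate}

Section~\ref{sec:model} describes the programs and the assumptions.
Section~\ref{sec:conv} contains the theorem and its entire proof.
Section~\ref{sec:examples} examines the assumptions and the constant through
examples. We discuss related work in Section~\ref{sec:related} and conclude in
Section~\ref{sec:concl}.

\section{Adaptive Recursive Functions}
\label{sec:model}

We recall the setting of \cite[Section 5]{BEFP}, first the learning rule and then
the assumptions on costs.

\subsection{The Principled Adaptive}

A \emph{single adaptive recursive function (SARF)} is a recursive function $P$
that leaves one choice per call to a learning component, its \emph{adaptive}.
Each call has one of $N$ \emph{contexts} and obtains one of $A$ \emph{actions}
from the adaptive. On returning, it reports the \emph{cost} of its computation.
The calls made during a call, directly or indirectly, are its \emph{subcalls}.
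The function terminates whichever actions are chosen. We run it on a sequence of
inputs drawn from a distribution $D$, retaining the adaptive between inputs.

The \emph{principled adaptive} with threshold $t$ stores, for each context $c$
and action $a$, the average $Q(c,a)$ of the costs recorded for that pair.
Recording a cost is called an \emph{update}. A context is \emph{stable} once each
of its pairs has had $t$ updates. There are two rules.

\begin{enumerate}
\item In a stable context $c$, a call takes an action minimizing $Q(c,\cdot)$,
with a fixed rule for ties. In any other context it takes the first action with
fewer than $t$ updates, and we say that the call \emph{explores}.
\item A returning call updates its pair exactly when the pair has had fewer than
$t$ updates and none of its subcalls explored.
\end{enumerate}

Thus there are at most $tNA$ updates, and a stable context keeps its action
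forever.

\subsection{Optimal Actions and Call-Invariant Costs}

The contexts are \emph{descending} if they can be ordered so that subcalls always
have lower contexts than their callers. Optimality is then defined from the
bottom up. We write $Q^*(c,a)$ for the expected cost of action $a$ in context $c$
when the lower contexts take optimal actions, and an action is \emph{optimal} in
$c$ if it minimizes $Q^*(c,\cdot)$.\footnote{Several actions may be optimal in a
context, provided that $Q^*$ does not depend on which of them is used, as the
notation presupposes.}
Let $\epsilon>0$ be the least difference in $Q^*$ between a non-optimal and an
optimal action of the same context. We say that $P$ \emph{behaves optimally} on
an input if all its calls on that input take optimal actions.

Call a context \emph{wrong} if it is stable and its action is not optimal. Call
an update \emph{clean} if no context is wrong just before it. By the second rule,
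a clean update comes from a call whose subcalls all took optimal actions.

The remaining assumption in \cite{BEFP} is that costs are \emph{call-invariant}:
once the lower actions are fixed, the costs observed for a pair do not depend on
how its context was reached. The assumption is given in words. The proof there
uses it to treat the costs recorded for $(c,a)$, under optimal lower actions, as
independent samples with mean $Q^*(c,a)$, and it takes their absolute values to
be at most $1$. We adopt the same reading, namely that each recorded cost is a
fresh sample. We need only the following consequence for the means.

\begin{quote}
\textbf{(CI)} Costs lie in $[-1,1]$. Given the pairs and costs of the first $i-1$
updates, and given that the $i$th update occurs and is a clean update of $(c,a)$,
the expected cost that it records is $Q^*(c,a)$.
\end{quote}

Section~\ref{sec:examples} shows that neither the bound on costs nor the
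reference to recorded costs can be omitted.

\section{Convergence and Optimality}
\label{sec:conv}

Intuitively, for each non-optimal action we bet one unit that it will look at
least as cheap as the optimal action. We bet only on clean updates, for which we
know the fair odds. The first wrong context would multiply one of these stakes by
at least $NA/\delta$, and a fair game rarely pays that much.

\begin{theorem}[{\cite[Theorem 1]{BEFP}}]
\label{thm:main}
Suppose that a SARF $P$ uses the principled adaptive, that its contexts are
descending, and that its costs are call-invariant in the sense of \textup{(CI)}.
If $0<\delta<1$ and $t>4\epsilon^{-2}\ln(NA/\delta)$, then with probability at
least $1-\delta$ there are at most $tNA$ inputs on which $P$ does not behave
optimally.
\end{theorem}

\begin{proof}
If some call explores on a given input, take a deepest such call. None of its
subcalls explores, so it makes an update. Hence exploration occurs on at most
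$tNA$ inputs. On all other inputs $P$ behaves optimally, unless some context
becomes wrong. It therefore suffices to fix a context $c$ and a non-optimal
action $a$, and to show that the event
\[
 B:\quad \text{$c$ is the first context to become wrong, and its action is $a$}
\]
has probability at most $\delta/(NA)$.

Let $b$ be optimal in $c$, and put $\mu=Q^*(c,b)$, $\nu=Q^*(c,a)$, and
$\theta=\sqrt{\ln(NA/\delta)/t}$. The condition on $t$ gives
$0<2\theta<\nu-\mu\le 2$. Let $x_1,x_2,\dots$ be the costs in the clean updates
of $(c,b)$, let $y_1,y_2,\dots$ be those of $(c,a)$, and define
\[
 W=\prod_j\frac{1+\theta x_j}{1+\theta\mu}\;
   \prod_j\frac{1-\theta y_j}{1-\theta\nu}.
\]
Form this product in the order in which the updates occur, with a factor $1$ for
every other update. There are at most $tNA$ steps. Each factor is positive and,
by (CI), has conditional mean $1$ given the preceding updates. So $E[W]=1$.

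Suppose that $B$ occurs. Then all updates in $c$ are clean, so both products have
$t$ factors, and $\sum x_j\ge\sum y_j$ because $a$ was selected. The concave
increasing function $\ln(1+\theta z)$ lies above its chord on $[-1,1]$, that is,
\[
 \ln(1+\theta z)\ \ge\ \tfrac12\ln(1-\theta^2)+\lambda z ,
\]
where $\lambda>0$ is the slope of the chord. Add this inequality over the $2t$
numbers $z=x_j$ and $z=-y_j$, whose sum is nonnegative. This shows that the
numerator of $W$ is at least $(1-\theta^2)^t$. The positive numbers $1+\theta\mu$
and $1-\theta\nu$ have average $1-\theta(\nu-\mu)/2\le1-\theta^2$, so the
denominator of $W$ is at most $(1-\theta^2)^{2t}$. Thus on $B$ we have
\[
 W\ \ge\ (1-\theta^2)^{-t}\ \ge\ e^{t\theta^2}\ =\ NA/\delta ,
\]
and Markov's inequality gives $\Pr[B]\le\delta/(NA)$.
\end{proof}

Note that the proof never refers to the order of the contexts, which serves only
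to define $Q^*$.

For costs in $[0,1]$ the same proof also allows dependence between different
pairs, so that (CI) need only condition on the earlier costs of the same pair.
Rescale the costs to $[-1,1]$, which doubles the gap, and use $2\theta$ in place
of $\theta$. Each of the two products in $W$ has mean $1$ by itself, so
$E[\sqrt W]\le1$, whereas $B$ forces $\sqrt W\ge e^{2t\theta^2}\ge NA/\delta$.

\section{Examples}
\label{sec:examples}

Here we look at three examples, none of which is needed for the proof. The first
two compare (CI) with another possible reading of call-invariance. Say that costs
in $[-1,1]$ are \emph{invariant per call} if a call with pair $(c,a)$, run with
optimal lower actions, has expected cost $Q^*(c,a)$ given the history of
contexts, actions, and costs at its start. This condition concerns all calls,
whether or not their costs are recorded.

\medskip\noindent
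\textbf{Fixed Recursion.} Suppose that the pair of a call determines the contexts
of its direct subcalls. This is the case when choosing between insertion sort and
merge sort with the list length as context. Then invariance per call implies
(CI). Indeed, the state of the adaptive at the start of a call determines whether
any subcall will explore, and hence whether the cost will be recorded. If it will
be, no other update occurs during the call. So it is already decided at the start
whether the call supplies the $i$th update and whether that update is clean. When
both hold, its subcalls act optimally and its conditional expected cost is
$Q^*(c,a)$. Summing over the calls that might supply the $i$th update gives (CI).

\medskip\noindent
\textbf{Data-Dependent Recursion.} In general, the theorem is false if
call-invariance is read merely as invariance per call. Take two contexts $L<H$
and actions $1,2$. The inputs are independent fair bits, and each run starts in
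$H$.
\begin{itemize}
\item In $L$, action $1$ costs $0$ and action $2$ costs $1/2$.
\item In $H$, action $1$ returns at cost $0$ on input $0$. On input $1$ it makes
one subcall in $L$ and costs $1/2$ more than that subcall.
\item In $H$, action $2$ always returns at cost $1/8$, without subcalls.
\end{itemize}
The contexts are descending and the costs are invariant per call. Since
$Q^*(H,1)=1/4$, action $2$ is optimal in $H$, and $\epsilon=1/8$.

The adaptive begins with action $1$ in $H$. With probability at least $1/2$,
there are at least $t$ zeros among the first $3t$ inputs. In that case at most
$2t$ ones precede the $t$th zero. Each of them causes an exploring subcall,
because $L$ needs $2t$ updates to become stable, so none is recorded for $(H,1)$.
Consequently $Q(H,1)=0$, and $H$ settles on action $1$. For every $t$, therefore,
the program acts non-optimally on infinitely many inputs with probability at
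least $1/2$. The update rule has discarded exactly the expensive calls.

\medskip\noindent
\textbf{Two Coins.} Take one context and two actions whose costs are independent
$\pm1$ variables with means $-\epsilon/2$ and $\epsilon/2$, where $0<\epsilon<2$.
Let ties go to the worse action, and put $p=1/2+\epsilon/4$ and $q=1-p$. The
context becomes wrong whenever the two averages agree, which has probability
\[
 \sum_{k=0}^t\binom tk^2(pq)^t=\binom{2t}{t}(pq)^t
 \ \ge\ \frac{(1-\epsilon^2/4)^t}{2t+1}.
\]
Given $0<\kappa<4$, choose $\epsilon$ so small that
$1-\epsilon^2/4>e^{-\epsilon^2/\kappa}$, and let
$\delta=3e^{-t\epsilon^2/\kappa}$. Then $t>\kappa\epsilon^{-2}\ln(2/\delta)$, but
for large $t$ the failure probability exceeds $\delta$. Hence the constant $4$ in
Theorem~\ref{thm:main} cannot be lowered.

The example also shows why a bound on costs is required. Multiplying all costs by
a large number changes no decision, but it increases $\epsilon$ until $t=1$ meets
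the threshold for any given $\delta$.

\section{Related Work}
\label{sec:related}

The model and the theorem are due to Bauer et al.\ \cite{BEFP}, and we know of no
other published proof. The count of exploring inputs at the start of our proof is
also theirs. It resembles the counting of visits to unknown states in the $E^3$
and R-max algorithms \cite{KS,BT}. The rest of their argument estimates each
entry of $Q$ separately. For costs in $[-1,1]$, Hoeffding's inequality
\cite{Hoeffding} bounds the probability of a one-sided error of $\epsilon/2$ by
$e^{-t\epsilon^2/8}$. That route therefore gives the constant $8$, and it reaches
$4$ only on a narrower range of costs such as $[0,1]$.

Comparing two sample means directly is a familiar step in the analysis of
multi-armed bandits. Bubeck, Munos, and Stoltz \cite[Proposition 1]{BMS} apply
Hoeffding's inequality to the difference of the two means. After rescaling, their
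estimate gives Theorem~\ref{thm:main} for a single context with independent
costs. It does not address recursion, where the distribution of a cost depends on
earlier decisions. We handle that dependence by ending the bets at the first
wrong context.

Bounding a probability by the winnings of a fair game goes back to Ville
\cite{Ville}. Waudby-Smith and Ramdas \cite{WR} develop products of affine
factors with mean one as a tool for estimating bounded means, and $W$ is a
product of this kind. Our chord inequality is a form of the convexity step in
Hoeffding's proof \cite{Hoeffding}. The subsequent analysis of a moment
generating function is not needed here, since the two opposite bets reduce it to
the inequality of arithmetic and geometric means.

Hahn et al.\ \cite{Hahn} prove convergence and learnability results for recursive
Markov decision processes, in which the subcalls may be random. Their methods use
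Q-learning or estimated transition probabilities, and they do not analyze the
principled adaptive.

\section{Conclusions and Future Work}
\label{sec:concl}

We proved the convergence theorem for the principled adaptive by showing that its
first wrong decision would win a fair bet at long odds. The argument gives the
original constant, which is optimal for costs in $[-1,1]$. Like the original
argument, it relies on the recorded costs being unbiased. For fixed recursion
this follows from invariance per call, but for data-dependent recursion it can
fail. A natural next step is to find an equally simple update rule that avoids
this bias, and to determine how many more exceptional inputs it requires.

\end{document}
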